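# The Limits of Accelerating STV by Quantum Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Han, Xia and Yu showed that, for a fixed number $m$ of candidates, a quantum computer finds the single transferable vote (STV) winner with $O(1/\varepsilon)$ queries to the $n$ votes, where $\varepsilon n$ is the margin of victory. We ask how small the factor depending on $m$ can be.

We prove that every quantum algorithm needs $m^{5/4-o(1)}/\varepsilon$ queries when $m^{16}\sqrt n\le\varepsilon n\le n/m^{32}$. In this range, $O(m\log m/\varepsilon^2)$ classical samples suffice. The quadratic speedup in the margin therefore forces a polynomially worse dependence on the number of candidates.

The lower bound holds even if every near-tie for last place involves only two candidates. For such elections and $\varepsilon\le 1/m$, we give an algorithm with $\tilde O(m^{5/4}/\varepsilon)$ queries, so the exponent $5/4$ is optimal for them. For unrestricted elections, our upper bound is $\tilde O(m^{3/2}/\varepsilon)$.

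## 1 Introduction

When an election is not too close, its winner can be found from a small fraction of the votes. The cost depends on the relative margin of victory $\varepsilon$ and on the number of candidates $m$. The second parameter is particularly relevant for STV, where each of the $m-1$ eliminations determines what must be counted next.

The classical approach is to sample votes, at a cost quadratic in $1/\varepsilon$. For STV, Bhattacharyya and Dey [2021] proved the bound $O(m^3/\varepsilon^2)$. A routine convexity argument, included in Section 5, lowers the factor $m^3$ to $m\log m$ in large electorates.

Liu et al. [2023] used quantum counting to make the cost linear in $1/\varepsilon$. They treat $m$ as a constant, and their parameters give $\Theta((m!)^3/\varepsilon)$ queries. A full quadratic speedup over sampling would cost about $\sqrt m/\varepsilon$. We ask for much less.

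> **Can a quantum algorithm for STV be linear in $1/\varepsilon$ and, like sampling, nearly linear in $m$?**

The answer is no. We make two contributions, summarized in Table 1. First, we prove a lower bound of $m^{5/4-o(1)}/\varepsilon$ for small relative margins in large electorates (Theorem 1). Second, we give an algorithm whose cost depends on the *width* $w$, the largest number of candidates that can be nearly tied for last place (Theorem 2). The hard elections have width two, where the two bounds match up to a factor $m^{o(1)}$.

| | Queries | Conditions |
|---|---|---|
| Quantum [Liu et al., 2023] | $O((m!)^3/\varepsilon)$ | |
| Quantum lower bound (Thm. 1) | $m^{5/4-o(1)}/\varepsilon$ | $\varepsilon\le m^{-32}$, $n\ge m^{32}/\varepsilon^2$; even for $w=2$ |
| Quantum (Thm. 2) | $\tilde O(m^{5/4}w^{1/4}/\varepsilon)$ | width $w$, $\varepsilon\le1/m$ |
| Quantum (Thm. 2) | $\tilde O(m^{3/2}/\varepsilon)$ | |
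| Classical (Prop. 1) | $O(m\log m/\varepsilon^2)$ | $\varepsilon n\ge20m^3$ |

*Table 1: Finding an STV winner with margin at least $\varepsilon n$ and constant error. The notation $\tilde O$ hides only powers of $\log m$.*

For a fixed large $m$ and a margin $\Theta(n^c)$ with $1/2<c<1$, the conditions of Theorem 1 hold for all large $n$. The theorem thus limits the constant in the regime studied by Liu et al.

The exponent comes from a tradeoff. The lowest score in STV never decreases, so a candidate near elimination cannot have gained many votes recently. An algorithm can refresh all scores every $M$ rounds, at total cost about $\sqrt{m/M}\cdot m/\varepsilon$. In between, it can measure only the recent gains of the bottom two candidates, at total cost about $\sqrt M\cdot m/\varepsilon$. These costs balance at $M=\sqrt m$. Our hard elections consist of about $\sqrt m$ sessions, each with about $\sqrt m$ near-ties that must be resolved in order.

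**Related works and discussions.** The best earlier quantum lower bound that we know for STV is $\Omega(1/\varepsilon)$, from the two-candidate case [Nayak and Wu, 1999]. Huang et al. [2026] show that quantum speedups for permutation-invariant functions are at most quadratic. By Proposition 1, transferring a classical lower bound in this way cannot give more than $O(\sqrt{m\log m}/\varepsilon)$. Arora and Kumar [2026] study quantum queries to the edges of a tournament, and de Panafieu et al. [2026] study the communication complexity of STV.

Several of our tools are borrowed. Encoding computation in STV eliminations goes back to Bartholdi and Orlin [1991] and the P-completeness proof of Csar et al. [2017]. We store strings as XORs of table cells, as in Chazelle et al. [2004], and recover from errors by backtracking, as in Feige et al. [1994]. The quantum analysis combines the purification of Zhandry [2019] with the hybrid argument of Bennett et al. [1997], applied one stage at a time as in Garg et al. [2021]. Our algorithm uses the dyadic sums of Dwork et al. [2010].

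## 2 Preliminaries

**VOTING.** A profile $P$ consists of $n$ rankings of $m$ candidates. We identify it with its empirical distribution. A vote is *held* by its highest-ranked remaining candidate, and a candidate's *score* is the fraction of votes it holds.

**Single transferable vote.** An *elimination order* removes one candidate per round until one survives. The *slack* of a round is the score of the removed candidate minus the lowest score. A *count* is an order with zero slack in every round. The STV *winners* are the survivors of counts.

**Margin of victory.** MoV is the least number of votes whose replacement changes the set of winners. An algorithm is given $\varepsilon\in(0,1]$, is promised that $\mathrm{MoV}\ge\varepsilon n$, and must output a winner with probability at least $2/3$. Our lower bound also holds under any fixed tie-breaking rule.

**Width.** A profile has *width at most $w$* if, after any sequence of eliminations with total slack less than $\varepsilon$, at most $w$ candidates have a score within $\varepsilon$ of the lowest. Every profile has width at most $m$.

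**QUANTUM COMPUTATION.** A query maps $|i\rangle|y\rangle$ to $|i\rangle|y\oplus P_i\rangle$, where $P_i$ encodes the entire $i$-th ranking. We count only queries. Logarithms are in base two.

Our algorithm uses the following form of multidimensional counting. Cornelissen et al. [2022] give a more general version with additional logarithmic factors.

**Lemma 1.** *Suppose that a known function gives each ranking a label in $\{0,\dots,m\}$, and that at most a known fraction $\mu$ of the votes have a nonzero label. Then $O(\sqrt\mu\log(m/\delta)/\eta)$ queries estimate the frequencies of all nonzero labels within $\eta$, with probability at least $1-\delta$.*

*Proof.* Van Apeldoorn [2021] estimates a distribution on $m+1$ outcomes within $\eta$ in every coordinate, with failure probability $\delta$, from $O(\log(m/\delta)/\eta)$ uses of a unitary that samples it and of its inverse. This covers $\mu\ge1/4$. If $\mu\le\eta$, output zeros.

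Otherwise, let $k=\Theta(\mu^{-1/2})$ be the largest odd integer with $k\arcsin\sqrt\mu\le\pi/4$. Apply $(k-1)/2$ Grover iterations to amplify the nonzero labels, and let $x\le1/2$ be their new total probability. Each original frequency equals its new probability times
$$f(x)=\sin^2\!\big(\arcsin(\sqrt x)/k\big)/x .$$
Both $f$ and $f'$ are $O(\mu)$ on $[0,1/2]$. It therefore suffices to estimate the new distribution within $\Theta(\eta/\mu)$, and each use of its sampler costs $O(k)$ queries. ∎

## 3 Hard STV Elections

We hide a bit in a collection of tables, describe a program that recovers it, and turn the program into an election.

**Parameters.** In Sections 3 and 4, $m$ is sufficiently large. Let $q$ be the least odd integer above $\log^2m$, and let $\ell$ be the least power of two above $\log^4m$. Set
$$d=\lceil4\sqrt{\log m}\rceil,\qquad L=2^{d^2}\in[m^{16},m^{17}].$$
Below we choose a power of two $J$ with $J^2=m\,2^{-O(\sqrt{\log m})}$. Put
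$$R=J\ell,\qquad K=R^2\ell,\qquad F=\lfloor J^2/(10\ell)\rfloor .$$

**Hide a bit in tables.** A *table* assigns an $\ell$-bit word to each *cell* of $\mathbb Z_R^2$, so it has $K$ bits. There is a table $z_{e,a}$ for each $e\in[4J]$ and each *address* $a\in\{0,1\}^{d^2}$. Together they form a string $z$ of $N=4JLK$ bits.

A *key* $\kappa$ is a list of $q$ cells. The key $\kappa+t$ is obtained by adding $t$ to every first coordinate. We write $z_{e,a}[\kappa]$ for the XOR of the words in the cells of $\kappa$.

Choose the following secrets.

- Let $a_1=0$, and let $a_2,\dots,a_J$ be uniformly random distinct nonzero addresses. Let $a_{J+1}=\sigma$ be a uniformly random bit.
- For each $j\in[J]$, let $\kappa_{j,1}=\kappa_0=((0,1),\dots,(0,q))$. Choose $\kappa_{j,2},\dots,\kappa_{j,J}$ uniformly, subject to all $qJ$ cells of these $J$ keys having distinct second coordinates. Put $\kappa_{j,J+1}=a_{j+1}$.

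Let $\mathrm{enc}$ denote a fixed encoding in $\ell/2$ bits. Choose $z$ uniformly subject to
$$z_{e,a_j}[\kappa_{j,h}+t]=\big(\mathrm{enc}(j,h,\kappa_{j,h}),\ \mathrm{enc}(\kappa_{j,h+1})\big)\tag{1}$$
for all $e,t\in[4J]$ and $j,h\in[J]$. Each bit of (1) prescribes the parity of $q$ bits of $z$. We call these $q$ positions a *block* of *stage* $(j,h)$. All blocks are disjoint.

**Define programs.** A *program* has $K$ *registers*, indexed by $\mathbb Z_R^2\times[\ell]$. A register receives a permanent value in $\{0,1\}$ when it is first *opened*. The program writes bits $g_1=0,g_2,\dots,g_S$ and outputs $g_S$.

In step $\tau<S$, a fixed decision tree of depth at most $3\log m$ queries $g_\tau$, and then possibly earlier bits and opened registers. Its leaf gives $g_{\tau+1}$ and may name one register to open. An *execution* is a run with arbitrary register values.

Some fixed steps are *load steps*. Each has a fixed index $e\in[4J]$ and sign $s\in\{\pm1\}$, has $g_\tau=0$, and opens nothing. It *loads the address* $a=(a^{(1)},\dots,a^{(d)})$, meaning that the $d2^d$ bits preceding $g_\tau$ are
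$$x_{i,u}=\langle a^{(i)},u\rangle\bmod2\qquad(i\in[d],\ u\in\{0,1\}^d).$$
Different load steps use disjoint sets of bits. In the election, these steps will bias the register values.

**Recover the bit.** The program uses the following routine at two levels. Each of its calls is answered by a string or by $\bot$.

> **Algorithm 1: Chase$(s_1)$**
> 1. Start with a stack containing $s_1$.
> 2. Repeat $4J$ times: make the call $(h,s)$, where $h$ is the stack's height and $s$ is its top. If the answer is $\bot$, pop unless $h=1$. Otherwise, push the answer if $h<J$, and record it if $h=J$.
> 3. Output a string recorded more than $J$ times, or $\bot$ if there is none.

Choose independent uniform permutations $\pi_1,\dots,\pi_{4J}$ of the cells. For a register $r=(\pi_e(x),i)$, let $z_{e,a,r}$ be bit $i$ of cell $x$ in table $z_{e,a}$.

The program runs Chase$(a_1)$. Its $e$-th call $(j,a)$ is answered by *session* $e$, which does the following.

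1. Load $a$ in $K/(8J)$ load steps with index $e$ and sign $+1$.
2. Run Chase$(\kappa_0)$, whose output is the session's answer.
3. Load $a$ in $K/(8J)$ load steps with index $e$ and sign $-1$.

The $t$-th *inner call* $(h,\kappa)$ of the session is answered as follows. If $\kappa$ repeats a cell, answer $\bot$. Otherwise, open the registers $(\pi_e(x),i)$ for $x\in\kappa+t$ and $i\in[\ell]$. If any of them was already open, the call is *blocked* and its answer is $\bot$. If not, XOR the $q$ words obtained. Answer with the decoded second half if the first half is $\mathrm{enc}(j,h,\kappa)$, and with $\bot$ otherwise.

Finally, the program opens all remaining registers before step $S-1$. It outputs the bit found by Chase$(a_1)$, or $0$ if there is none.

This computation fits the model. A tree can evaluate a bit of $\pi_e$, or read a pointer and copy the bit it points to. Stacks are linked lists. The set of opened registers and the tallies are binary tries, updated by copying a root-to-leaf path [Driscoll et al., 1989]. Each operation takes $\mathrm{polylog}(m)$ steps and is padded to a fixed length. There are $K$ load steps, so
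$$S=J^2\,\mathrm{polylog}(m)+O(Kd2^d)=J^2\,2^{O(\sqrt{\log m})}.$$
Take $J$ as large as possible with $2(S+K)\le m$. Then add idle steps until $2(S+K)\in\{m-1,m\}$. The program depends on the permutations but not on the secrets.

**Construct the ballots.** Each bit or register $x$ has two *twin* candidates $x^0,x^1$. Eliminating $x^b$ first represents the value $b$. If $m$ is odd, add a candidate whom every ballot ranks last. It is eliminated first, and we ignore it.

The notation $(c_1,\dots,c_k)$ denotes the ranking that lists $c_1,\dots,c_k$, then the twin of $c_k$, then $g_S^0,g_S^1$, and then everyone else. A repeated candidate keeps its first position. We call $c_k$ the *target*. Set
$$\omega=\frac1{64KL2^d}\in[m^{-18},m^{-16}],\qquad \iota=\frac{\omega}{4m}.$$
There are three kinds of ballots, each with a *reference weight*.

- **Signal ballots** have weight $2\omega$. For each step $\tau<S$ and each leaf of its tree, with query outcomes $x_1=b_1,\dots,x_k=b_k$, include $(x_1^{b_1},\dots,x_k^{b_k},c)$ for the following targets $c$. One target is $g_{\tau+1}^{1-b}$, where $b$ is the leaf's bit. The others are both twins of every register except the one named by the leaf.
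- **Load ballots** have weight $\omega$. For each load step $\tau$, register $r$, bit $y$, vector $u=(u_1,\dots,u_d)\in(\{0,1\}^d)^d$ and $b\in\{0,1\}^d$, include
$$(g_\tau^0,\ x_{1,u_1}^{b_1},\dots,x_{d,u_d}^{b_d},\ r^y).$$
- **Base ballots** have the form $(c)$. Their weights bring the initial scores to the values below.

Put $\lambda_1=1$ and $\lambda_S=3/2$. For $\tau<S-1$, let $\lambda_{\tau+1}=\lambda_\tau+2\omega$, plus $L\omega$ if $\tau$ is a load step. Both twins of $g_\tau$ start at $\lambda_\tau$, except that $g_1^1$ starts at $1+2\omega$. Register candidates start at $1+\omega$. Finally, number the pairs and add an *offset* $i\iota$ to both twins of the $i$-th pair.

There are at most $m^5$ signal ballots, so their total weight is $o(1)$. The load ballots that list a given pair before $g_S^0,g_S^1$ have weight at most $1/32$. Also, $\lambda_{S-1}=1+o(1)$. Hence all base weights exceed $0.9$, and the total weight $Z$ is at most $2m$. There are at most $m^{20}$ ballot types.

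**Encode the tables.** Let $\psi_0$ be the unit vector whose entry at each ballot type is $\sqrt{\text{weight}/Z}$. The load ballots with a given index $e$ and register $r$ make up a fraction $p=1/(128JZ)$ of the total weight. Let $v_{e,a,r}$ be the vector supported on them with entries
$$s\,(-1)^{1+y+\langle a,u\rangle+b_1+\dots+b_d}\sqrt{\omega/(Zp)},$$
where $s$ is the sign of the ballot's load step. We also write these $N$ vectors as $v_i$, indexed by the positions of $z$. Summing over $u$ shows that they are orthonormal. Summing over $y$ shows that they are orthogonal to $\psi_0$.

Define
$$\beta=\frac{2^{d+3}\varepsilon}{F\sqrt p},\qquad E_i=v_i\psi_0^\dagger-\psi_0v_i^\dagger,\qquad V_z=\exp\Big(\beta\sum_i(-1)^{z_i}E_i\Big).$$
With $\theta=\beta\sqrt N$, we have
$$V_z\psi_0=\cos\theta\,\psi_0+\frac{\sin\theta}{\sqrt N}\sum_i(-1)^{z_i}v_i.\tag{2}$$
The squared entries of (2) form a distribution $Q_z$, and those of $\psi_0$ form the reference distribution $Q_{\rm ref}$. The hard profile $P$ consists of $n$ independent samples from $Q_z$.

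## 4 Theoretical Analysis of the Hard Elections

**Theorem 1 (Quantum lower bound).** *Let $m$ be sufficiently large, $\varepsilon\le m^{-32}$ and $n\ge m^{32}/\varepsilon^2$. Every quantum algorithm that finds an STV winner under the promise $\mathrm{MoV}\ge\varepsilon n$ makes at least*
$$m^{5/4}\,2^{-O(\sqrt{\log m})}\big/\varepsilon$$
*queries. This holds even if the profile is also promised to have width at most two.*

Lemmas 2 and 3 show that the program tolerates faults, and Lemma 4 shows that STV executes it. Together they give the margin and the width in Lemma 5. Lemma 6 shows that $\sigma$ is hard to find. The theorem is proved at the end of the section.

**Lemma 2.** *Suppose that at most $J$ calls of Chase$(s_1)$ are answered wrongly.*

1. *If the correct answer to $(h,s)$ is $s_{h+1}$ for $s=s_h$ and $\bot$ otherwise, the output is $s_{J+1}$.*
2. *If every correct answer is $\bot$, the output is $\bot$.*

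*Proof.* In the first case, call the entry at height $i$ *false* if it differs from $s_i$. The potential $J-h+2\cdot\#\{\text{false entries}\}$ starts at $J-1$ and stays nonnegative. A wrong answer raises it by at most one. A correct answer either lowers it by one, or records $s_{J+1}$ and leaves it unchanged.

There are at least $3J$ correct answers, so at least $J+1$ record $s_{J+1}$. Every other string is recorded only by wrong answers, hence at most $J$ times. This also proves the second case. ∎

A *fault* occurs when a register $r$ is first opened in session $e$, with address $a$, and receives a value other than $z_{e,a,r}$.

**Lemma 3.** *With probability $1-o(1)$ over the secrets, tables and permutations, every execution with at most $F$ faults outputs $\sigma$.*

*Proof.* An inner call $(h,\kappa)$ in a session for $(j,a)$ is *genuine* if $a=a_j$ and $\kappa=\kappa_{j,h}$. Its correct answer is then $\kappa_{j,h+1}$. The correct answer to every other inner call is $\bot$. An unblocked call that contains a fault is *faulty*.

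**Step 1. Calls that are neither blocked nor faulty are correct.** If the call reads the cells of one of the constraints (1), this follows from the check on the first half. Any other set of $q$ distinct cells has a uniformly random XOR, because the blocks are disjoint and have size $q$. It passes the check with probability $2^{-\ell/2}$. There are only $2^{O(q\log m)}$ possible calls, so with probability $1-o(1)$ none of these passes. Fix such secrets and tables.

**Step 2. At most $2qF$ genuine calls are blocked by their own session.** Genuine calls in a session read disjoint sets of cells. In a session with $a=a_j$, a non-genuine call is either faulty or pops a false entry. Only faulty calls push false entries. These sessions therefore contain at most $2F$ non-genuine calls in total, and each blocks at most $q$ genuine calls of its session.

**Step 3. Fewer than $J^2/2$ genuine calls are blocked by earlier sessions.** There are $16J^2$ inner calls. Their sequence is determined, without reference to the permutations, by the set of calls answered $\bot$ and the positions and answers of the faulty calls. This gives at most $2^{16J^2}2^{2\ell F}\le2^{17J^2}$ sequences.

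Fix a sequence and a set of $J^2/2$ genuine calls in it. Expose the permutations in session order, and within a session expose the chosen calls first. Earlier sessions occupy at most $16qJ^2$ cell locations. Each chosen call meets one of them with conditional probability at most
$$q\cdot\frac{16qJ^2}{R^2/2}=\frac{32q^2}{\ell^2}\le2^{-70}.$$
The union bound over sequences and sets is $2^{17J^2}2^{16J^2}2^{-35J^2}=o(1)$.

In total, at most $F+2qF+J^2/2\le J^2$ inner answers are wrong. By Lemma 2, at most $J$ sessions answer wrongly. A second application of Lemma 2 shows that the output is $\sigma$. ∎

**Lemma 4.** *Use the reference weights as unnormalized scores. Consider any elimination order that always removes a candidate within $\iota$ of the lowest score.*

1. *The order begins with an execution of the program, removing $x^b$ when $x$ receives the value $b$ and removing nobody else.*
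2. *During this execution, an unopened register holds only ballots that target it. Its twins hold equal weights of base and signal ballots. From an executed load step with address $a$, they hold exactly their ballots with $b_i=\langle a^{(i)},u_i\rangle$ for all $i$.*
3. *If the output is $b$, the survivor is $g_S^{1-b}$.*
4. *In every round, at most two candidates are within $\iota$ of the lowest score.*

*Proof.* We first omit the offsets, which are at most $\omega/8$. We show by induction that the following holds just before $g_\tau$ is decided, where $b$ is its value in the program.

- The scores of $g_\tau^b$ and $g_\tau^{1-b}$ are $\lambda_\tau$ and $\lambda_\tau+2\omega$.
- Later bits have their initial scores.
- Both twins of each unopened register have score $\lambda_\tau+\omega$.
- Each decided pair has one remaining candidate. It holds the base ballots of both twins, so its score exceeds $1.8$.

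These statements hold for $\tau=1$. They imply that $g_\tau^b$ is the only candidate within $\iota$ of the lowest score, so it is removed.

Its signal ballots follow their paths in the decision tree. A ballot that leaves the true path stops at the remaining candidate of a decided pair. The ballots of the true leaf reach their targets. Similarly, a load ballot reaches its target exactly when $b_i=\langle a^{(i)},u_i\rangle$ for all $i$, and otherwise stops at a decided pair. A load step thus gives $L\omega$ to each twin of an unopened register.

For $\tau<S-1$, the unopened registers now have score $\lambda_{\tau+1}+\omega$. The exception is the register named by the leaf, if it is unopened, whose twins have score $\lambda_{\tau+1}-\omega$. They are then the only candidates within $\iota$ of the lowest score. One is removed, and all its ballots pass to the other. For $\tau=S-1$, no unopened register remains. This completes the induction.

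After $g_S$ is decided, its remaining candidate has score at least $3$. As long as it remains, no other candidate can hold more than $2.1$. It therefore survives. In this last phase, the remaining candidate of any other pair $i$ has score congruent to $2i\iota$ modulo $\omega$. These scores differ from one another by at least $2\iota$. ∎

**Lemma 5.** *Under the conditions of Theorem 1, with probability $1-o(1)$ the profile $P$ has the unique winner $g_S^{1-\sigma}$, margin at least $\varepsilon n$, and width at most two.*

*Proof.* We have $\mathbb E\|P-Q_z\|_1\le\sqrt{m^{20}/n}=o(\varepsilon)$. Assume that $\|P-Q_z\|_1\le\varepsilon$ and that the conclusion of Lemma 3 holds. Let $P'$ differ from $P$ in fewer than $\varepsilon n$ votes, and put $\Delta=P'-Q_z$. Then $\|\Delta\|_1\le3\varepsilon$.

Our parameters give $\beta\le\varepsilon$ and $\theta\le\varepsilon m^{10}$. Hence
$$\|P'-Q_{\rm ref}\|_1+\varepsilon\le2\theta+4\varepsilon\le6m^{-22}<\iota/Z .$$
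A candidate within $\varepsilon$ of last place in $P'$ is therefore within $\iota$ of last place in the reference weights. Lemma 4 now shows that $P$ has width at most two and that every count of $P'$ executes the program. It remains to bound the faults in such a count.

Put $\alpha=\sin\theta/\sqrt{Np}$. By (2), a load ballot has probability
$$\frac\omega Z\big(\cos\theta+s(-1)^{1+y}\alpha\Phi\big)^2,\qquad \Phi=\sum_{a'}(-1)^{z_{e,a',r}+\langle a',u\rangle+b_1+\dots+b_d}.$$
When the address $a$ is loaded, the sum of $\Phi$ over the arriving pairs $(u,b)$ is $L(-1)^{z_{e,a,r}}$. Under $Q_z$, this load step changes the score of $r^1$ minus the score of $r^0$ by
$$4s(L\omega/Z)\,\alpha\cos\theta\,(-1)^{z_{e,a,r}}.$$
The contributions of a completed session cancel. During the inner calls of session $e$, the twin $r^{z_{e,a,r}}$ of an unopened register therefore trails the other twin by
$$\gamma=2^{-d}p\,\alpha\cos\theta\ \ge\ 2^{-d-1}\beta\sqrt p=4\varepsilon/F .$$

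At a fault, let $X$ be the set of rankings held by the twin that remains, and let $Y$ be the set held by the twin that is removed, both just before the removal. Then $\Delta^+(X)+\Delta^-(Y)\ge\gamma$, where $\Delta^\pm$ are the positive and negative parts of $\Delta$.

The sets $X$ of different faults are disjoint, since the remaining twins stay until the program ends. The measure $\Delta^-$ is supported on the constructed ballots, and on these the sets $Y$ are disjoint by Lemma 4(2). There are thus at most $\|\Delta\|_1/\gamma\le F$ faults. By Lemmas 3 and 4, every count of $P'$ elects $g_S^{1-\sigma}$. ∎

**Lemma 6.** *Fix the permutations. An algorithm that applies $V_z$ or $V_z^{-1}$ at most $J^2/\beta$ times guesses $\sigma$ with probability at most $1/2+o(1)$.*

*Proof.* View each application as evolution for time $\beta$ under $\pm\sum_i(-1)^{z_i}E_i$. The total time is at most $J^2\le m$.

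**Step 1. Purify the tables.** Add a register with basis vectors $|D\rangle$, $D\subseteq[N]$, initially $|\emptyset\rangle$. Given a collection of *active* blocks, define $X_i|D\rangle=|D\triangle\{i\}\rangle$, with one exception. If $i$ lies in an active block $B$ and this flip would move $|D\cap B|$ across $q/2$, set
$$X_i|D\rangle=(-1)^{y_B}\,|D\triangle\{i\}\triangle B\rangle ,$$
where $y_B$ is the parity prescribed by (1). The exceptional move preserves $|D\cap B|$. Each $X_i$ is a Hermitian involution, so $A=\sum_iX_i\otimes E_i$ is anti-Hermitian.

Fix the secrets and make all blocks active. The characters $(-1)^{\sum_{i\in D}z_i}$ with $|D\cap B|<q/2$ for every block form an orthonormal basis of the functions on the solutions of (1). In this basis, $X_i$ is multiplication by $(-1)^{z_i}$. The resulting generator $A_*$ thus reproduces the algorithm's output distribution, averaged over $z$.

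**Step 2. Bound the growth of $D$.** Orthonormality of $\psi_0$ and the $v_i$ gives, for any operators $Y_i$,
$$\Big\|\sum_{i\in U}Y_i\otimes E_i\Big\|\le\sqrt{|U|}\,\max_i\|Y_i\|.\tag{3}$$
Suppose that every active block is contained in $U$ or disjoint from it. Let $W|D\rangle=2^{|D\cap U|}|D\rangle$. Then $WX_iW^{-1}-X_i$ has norm at most one and vanishes for $i\notin U$. By (3), $\|WAW^{-1}-A\|\le\sqrt{|U|}$.

Since $A$ is anti-Hermitian, $\|W\phi\|$ grows by a factor at most $e^{t\sqrt{|U|}}$ in time $t$. The algorithm's other operations commute with $W$. Consequently, the amplitude for passing from $|D\cap U|\le k$ to $|D\cap U|\ge k'$ in time $t$ is at most
$$2^{k-k'}e^{t\sqrt{|U|}}.\tag{4}$$
This remains valid if the active collection changes over time.

**Step 3. Activate one stage at a time.** Number the stages $\nu=1,\dots,J^2$ lexicographically. Let $\xi_\nu$ be $a_j$ if $\nu=(j,1)$, and $\kappa_{j,h}$ if $\nu=(j,h)$ with $h\ge2$. Put $\xi_{J^2+1}=\sigma$. The blocks and parities of stage $\nu$ depend only on $\xi_1,\dots,\xi_{\nu+1}$.

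In the *hybrid run*, use during the time interval $[\nu-1,\nu)$ the generator $A_\nu$ in which only the stages before $\nu$ are active. The state $\phi_\nu$ at the start of this interval depends only on $\xi_1,\dots,\xi_{\nu-1}$. The final state is independent of $\sigma$.

**Step 4. Inactive blocks are nearly empty.** Measure $D$ in $\phi_\nu$. We claim that, over the secrets and the measurement,
$$\Pr\big[\,|D\cap B|>q/4\text{ for some block }B\text{ of a stage}\ge\nu\,\big]\le5m^{-5}.\tag{5}$$
This is clear for $\nu=1$, so let $\nu=(j,h)>1$.

Call $a_{j'}$ *hidden* if $(j',1)\ge\nu$. Apply (4) with $U=[N]$, where $N\le m^2L$. It shows that $|D|\le4m^2\sqrt L$ except with probability $2^{-m}$. Given $\xi_1,\dots,\xi_{\nu-1}$, each hidden address is uniform over at least $L/2$ values. The probability that $D$ meets a table at a hidden address is therefore at most
$$8Jm^2/\sqrt L+2^{-m}\le m^{-5}.\tag{6}$$
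This proves (5) if $h=1$.

For $h\ge2$, it remains to consider the stages $(j,h')$ with $h'\ge h$. At the start of stage $(j,1)$, all tables at address $a_j$ were disjoint from $D$, except on a component of expected squared norm at most $m^{-5}$. This follows from (6), or from $D=\emptyset$ if $j=1$. Less than $J$ time has passed since then. Apply (4) to each of these $4J$ tables. Except with probability $3m^{-5}$, each now contains at most $4J\sqrt K$ elements of $D$.

Fix such a set $D$ and $\xi_1,\dots,\xi_{\nu-1}$. Expose the cells of a shifted key $\kappa_{j,h'}+t$ one at a time. Each is uniform over at least $R(R-qJ)\ge R^2/2$ cells. So each position of a given block lies in $D$ with conditional probability at most $8J\sqrt K/R^2=8/\sqrt\ell$. More than $q/4$ of them lie in $D$ with probability at most
$$2^q(8/\sqrt\ell)^{q/4}\le2^{-q}.$$
All blocks together contain $16J^4\ell q\le m^2$ positions. A union bound proves (5).

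**Step 5. Compare the runs.** Let $\Pi_\nu$ project onto the sets $D$ with $|D\cap B|\ge(q-1)/2$ for some block of a stage at least $\nu$. Let $\phi(t)$ be the hybrid state at a time $t\in[\nu-1,\nu)$. By (5), and by (4) applied to each inactive block,
$$\mathbb E\|\Pi_\nu\phi(t)\|\le\sqrt{5m^{-5}}+m^2\,2^{1-q/4}e^{\sqrt q}\le3m^{-5/2}.$$
The operator $A_*-A_\nu$ vanishes on the kernel of $\Pi_\nu$, and its norm is at most $2m$ by (3). By Duhamel's formula, the expected distance between the true and hybrid final states is at most
$$J^2\cdot2m\cdot3m^{-5/2}=o(1).$$
The hybrid run guesses $\sigma$ with probability at most $1/2$, which proves the lemma. ∎

*Proof of Theorem 1.* A query to $P$ can be simulated with two applications of $V_z^{\pm1}$. Keep one register in state $\psi_0$ for each voter. Controlled on the queried index, swap that voter's register into a work space. Apply $V_z$, XOR the ranking into the answer register, apply $V_z^{-1}$, and swap back. Conjugating by $V_z^{\otimes n}$ shows that this is equivalent to querying $n$ independent samples from $Q_z$.

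By Lemma 5, an STV algorithm with $T$ queries then guesses $\sigma$ with probability at least $2/3-o(1)$. Lemma 6 gives
$$T>\frac{J^2}{2\beta}=\frac{J^2F\sqrt p}{2^{d+4}\varepsilon}.$$
Both $J^2$ and $F$ are $m\,2^{-O(\sqrt{\log m})}$, and $p\ge m^{-3/2}/256$. The theorem follows. ∎

## 5 Compare with Quantum and Classical Algorithms

This section shows that Theorem 1 is nearly tight for small width and then compares it with sampling.

**Theorem 2 (Quantum upper bounds).** *Under the promise $\mathrm{MoV}\ge\varepsilon n$, an STV winner can be found with*

1. *$\tilde O(m^{3/2}/\varepsilon)$ queries for every profile;*
2. *$\tilde O(m^{5/4}w^{1/4}/\varepsilon)$ queries if $\varepsilon\le1/m$ and the width is at most a given $w\le m$.*

The proof uses two lemmas. The first shows that an order with total slack less than $\varepsilon$ ends with a winner.

**Lemma 7.** *An elimination order with total slack $x$ becomes a count after changing at most $xn$ votes.*

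*Proof.* Let $c_t$ be removed in round $t$, and let $k_t$ be the least number of votes held by a candidate in that round. The sequence $k_t$ is nondecreasing. Among the votes held by $c_t$ in round $t$, keep the first $k_t$ to arrive and mark the others at $c_t$. There are $xn$ marks.

Rewrite each marked vote so that it begins with the candidates who held it, in order, omitting those at which it is marked. This list ends with the survivor. Along the same elimination order, $c_t$ now holds exactly $k_t$ votes in round $t$.

Every candidate still receives each vote not marked at it, and no later than before. Hence a later loser $c_u$ that originally held $k\ge k_t$ votes in round $t$ now holds at least $\min(k,k_u)\ge k_t$. The survivor also holds at least $k_t$. Every slack is therefore zero. ∎

**Lemma 8.** *Suppose that an elimination order is generated online with slack at most $1/m$ in every round. All scores can be estimated within $\eta$ at $k\le m$ prescribed rounds, using $\tilde O(\sqrt k/\eta)$ queries in total, with failure probability at most $1/10$.*

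*Proof.* Number these rounds $0,\dots,k-1$. At the first, apply Lemma 1 directly. For $j\ge1$, obtain $j'$ by clearing the lowest nonzero binary digit of $j$. Estimate the gains between $j'$ and $j$ by labeling each vote that has moved with its new holder. Add these gains to the estimates at $j'$. Each score is then a sum of $O(\log m)$ estimates, so precision $\Theta(\eta/\log m)$ suffices for each.

A candidate removed when $i$ candidates remain has score at most $2/i$. Summing these bounds between $j'$ and $j$ gives a known bound $\mu_j$ on the fraction of votes that moved. Each round lies in $O(\log m)$ of these intervals, so $\sum_j\mu_j=O(\log^2m)$. By Lemma 1 and Cauchy–Schwarz, the cost is $\tilde O((1+\sum_j\sqrt{\mu_j})/\eta)=\tilde O(\sqrt k/\eta)$. ∎

*Proof of Theorem 2.* For the first bound, apply Lemma 8 in every round with precision $\varepsilon/(2m)$, and remove the candidate with the lowest estimate. The total slack is less than $\varepsilon$, so Lemma 7 applies.

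For the second bound, set
$$M=\lceil\sqrt{m/w}\,\rceil,\qquad\eta=\frac{\varepsilon}{4m},\qquad\rho=\frac{\varepsilon}{4m^{3/4}w^{1/4}}.$$

> **Algorithm 2: Quantum STV**
> 1. Using Lemma 8, estimate all scores within $\rho$ in every round. Also estimate them within $\eta$ at the *checkpoints* $1,M+1,2M+1,\dots$.
> 2. In each round, call a candidate a *contender* if its $\rho$-estimate is within $2\rho$ of the lowest one.
> 3. Using Lemma 1, estimate within $\eta$ what each contender has gained since the last checkpoint.
> 4. Remove the contender with the lowest sum of checkpoint estimate and estimated gain.

Give each estimate in line 3 failure probability $1/(10m)$, and stop if the query bound below is exceeded. With probability at least $2/3$, all estimates are accurate.

**Correctness.** Let $\lambda(t)$ be the lowest score in round $t$. A candidate with this score is a contender, so each slack is at most $4\eta$. The total slack is less than $\varepsilon$, and Lemma 7 applies. Every contender has score at most $\lambda(t)+4\rho\le\lambda(t)+\varepsilon$, so there are at most $w$ contenders.

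**Number of queries.** Line 1 costs
$$\tilde O\big(\sqrt m/\rho+\sqrt{m/M}/\eta\big)=\tilde O(m^{5/4}w^{1/4}/\varepsilon).$$
Let $t_0\le t$ be the last checkpoint. Each contender had score at least $\lambda(t_0)$ then, so it has gained at most $\lambda(t)-\lambda(t_0)+4\rho$. The $\rho$-estimates thus supply a bound $\mu_t$ on the contenders' total gain with
$$\mu_t\le w\big(\lambda(t)-\lambda(t_0)+8\rho\big).$$

Consider the rounds in which between $k/2$ and $k$ candidates remain. In these rounds $\lambda(t)\le2/k$, and each one-round increase of $\lambda$ is counted in at most $M$ of the differences $\lambda(t)-\lambda(t_0)$. These differences sum to at most $2M/k$, so their square roots sum to at most $\sqrt{2M}$. Summing over $O(\log m)$ values of $k$, line 3 costs
$$\tilde O\left(\frac{\sqrt{wM}+m\sqrt{w\rho}}{\eta}\right).$$
Here $\sqrt{wM}=O((mw)^{1/4})$. Since $\varepsilon\le1/m$ and $w\le m$, also $m\sqrt{w\rho}\le m^{1/8}w^{3/8}\le(mw)^{1/4}$. This gives the stated bound. ∎

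**Classical sampling.** The following bound is included only for comparison.

**Proposition 1.** *If $\mathrm{MoV}\ge\varepsilon n\ge20m^3$, running STV on $O(m\log m/\varepsilon^2)$ random votes finds a winner with probability at least $2/3$.*

*Proof.* Fix an order whose survivor is not a winner. The distributions for which it is a count form a polytope $C$. We claim that $P$ has total variation distance at least $\varepsilon/2$ from $C$.

Suppose that $Q\in C$ is closer. Consider the vectors between $\lfloor nQ\rfloor$ and $\lceil nQ\rceil$ that agree with $nQ$ on all scores along the order and on the $\ell_1$ distance from $nP$. On this box, these are at most $m^2+1$ linear equations. A vertex therefore has at most $m^2+1$ fractional coordinates. Round them, preserving the total, and apply Lemma 7. The order becomes a count after at most $\varepsilon n/2+(2m+1)(m^2+1)<\varepsilon n$ changes to $P$, a contradiction.

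By convex separation, some function with values in $[0,1]$ has mean at least $\varepsilon/2$ larger throughout $C$ than under $P$. By Hoeffding's inequality, the empirical distribution of $T$ samples lies in $C$ with probability at most $e^{-T\varepsilon^2/2}$. A union bound over at most $m!$ orders completes the proof. ∎

Proposition 1 also shows that Theorem 1 needs some restriction on $\varepsilon$. Its conclusion is false for large $n$ when $\varepsilon\ge m^{-c}$ with a constant $c<1/4$.

## 6 Conclusions and Future Works

For small relative margins in large electorates, the best factor in front of $n/\mathrm{MoV}$ is $m^{5/4\pm o(1)}$ for STV elections of width two. This is far below the factorial factor of Liu et al., but polynomially above the factor in the classical sampling bound.

Two gaps remain. For unrestricted width, we only place the exponent between $5/4$ and $3/2$. By Theorem 2, a larger lower-bound exponent in this regime would need near-ties among polynomially many candidates. In addition, the conditions $\varepsilon\le m^{-32}$ and $n\ge m^{32}/\varepsilon^2$ are not optimized, and the tradeoff between $m$ and $\varepsilon$ outside this range is open.

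## References

- P. Arora and U. Kumar. Quantum query complexity of tournament solutions. arXiv:2610.39702, 2026.
- J. Bartholdi and J. Orlin. Single transferable vote resists strategic voting. *Social Choice and Welfare*, 1991.
- C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 1997.
- A. Bhattacharyya and P. Dey. Predicting winner and estimating margin of victory in elections using sampling. *Artificial Intelligence*, 2021. See also arXiv:1502.04354.
- B. Chazelle, J. Kilian, R. Rubinfeld and A. Tal. The Bloomier filter: an efficient data structure for static support lookup tables. *SODA*, 2004.
- A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
- T. Csar, M. Lackner, R. Pichler and E. Sallinger. Winner determination in huge elections with MapReduce. *AAAI*, 2017.
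- É. de Panafieu, F. Durand and J. Lang. The communication complexity of instant-runoff voting. arXiv:2605.23743, 2026.
- J. Driscoll, N. Sarnak, D. Sleator and R. Tarjan. Making data structures persistent. *Journal of Computer and System Sciences*, 1989.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.
- A. Garg, R. Kothari, P. Netrapalli and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.
- Y. Huang, L. Li, Z. Ye and S. Zheng. Optimal separations between randomized and quantum query complexity under permutation symmetry. arXiv:2611.08919, 2026.
- A. Liu, Q. Han, L. Xia and N. Yu. Accelerating voting by quantum computation. *UAI*, 2023. arXiv:2301.02995.
- A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
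- J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. *TQC*, 2021.
- M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.
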